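# On Finite Duality in Multiobjective Programming with Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs with $k\ge2$ objectives on a compact set. The objective cone and the constraint cone $N\subset\mathbb R^m$ are closed, convex, pointed, and solid, and Slater's qualification holds. We prove that one finite family of positive matrix multipliers gives $\epsilon$-saddle points for all weak solutions with values in a given bounded set, and we study how its size depends on $N$. For $k>m$, the size is bounded in terms of an integral over the dual cone. For $k>2m$ and every $N$, this bound is attained up to a factor $\epsilon^{o(1)}$. For all $k$ and $m$, the largest growth exponent over all cones is
$$\min\{(k-1)/2,\ m(k-1)/(k-1+r)\},\qquad r=\min\{m,\ 1+m/2,\ 3\},$$
and the second-order cone attains it. For $k>2m$, we also compute the exponent for semidefinite constraints.

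**Key Words.** Lagrangian functions, saddle points, matrix multipliers, order intervals, second-order cones, semidefinite constraints.

## 1. Introduction

Let $X\subset\mathbb R^n$ be compact and convex, and let $M\subset\mathbb R^k$ and $N\subset\mathbb R^m$ be closed convex pointed cones with nonempty interiors. For cone-convex functions $f$ and $g$, Problem P is
$$\min f(x)\ \text{ with respect to } M,\qquad \text{s.t. } x\in X,\quad g(x)\in-N.$$
Its Lagrangian function is
$$L(x,s)=f(x)+sg(x),$$
where $s$ belongs to the set $Y_1^+$ of linear maps with $s(N)\subset M$. For a fixed $e\in\operatorname{int}M$, the maps $e\langle\lambda,\cdot\rangle$, $\lambda\in N^*$, form a subset $Y_e^+$.

Continuing the work of Tanino and Sawaragi (Ref. 2) and Corley (Ref. 3), Luc (Ref. 1, Theorems 3.2 and 3.3) showed that, under Slater's qualification, each proper solution belongs to a saddle point and each weak solution belongs to a weak saddle point. Approximate saddle-point theorems are due to Vályi (Ref. 4), and set-valued multipliers are treated in Ref. 5. In these results the multiplier is chosen after the solution, so the dual description of the solution set may involve a continuum of Lagrangian problems.

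In this paper, the multipliers are chosen first. Let $\chi(\epsilon)$ be the least size of a subset of $Y_1^+$ which provides an $\epsilon$-saddle point for every weak solution with value in a given ball. Put $d=k-1$. Finite approximate dual solutions were constructed by Löhne, Rudloff, and Ulus (Ref. 6). The best bounds on $\chi(\epsilon)$ that we can obtain from the literature are $O(\epsilon^{-m})$, from a grid of multipliers, and $O(\epsilon^{-d/2})$, from polyhedral approximation (Dudley, Ref. 7; Ararat, Ulus, and Umer, Ref. 8).

We improve both exponents for every cone $N$ when $k>2m$. In this range, we also determine the worst-case size of $\chi(\epsilon)$ for each $N$, up to a factor $\epsilon^{o(1)}$. The answer depends on the shape of $N$, through the condition $s(N)\subset M$. Define
$$\alpha(r)=\min\{d/2,\ dm/(d+r)\}.\tag{1}$$
The worst-case size is $\epsilon^{-\alpha(r)+o(1)}$ in the following cases.

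| Cone $N$ | Value of $r$ | Range |
|---|---|---|
| polyhedral | $m$ | $k\ge2$ |
| second-order | $\min\{m,1+m/2,3\}$ | $k\ge2$ |
| positive semidefinite, of order $\nu$ | $m-\frac12\lfloor(\nu^2-\nu+1)/3\rfloor$ | $k>2m=\nu(\nu+1)$ |

No cone has a larger exponent than the second-order cone. For $k=21$ and $m=10$, both earlier exponents equal $10$, while the three rows give $20/3$, $200/23$, and $50/7$.

Section 3 contains the saddle-point theorem, from which Theorem 3.2 of Ref. 1 is recovered as $\epsilon\to0$. Section 4 contains the duality theorem. Lower bounds are proved in Section 5, and the exponents are computed in Section 6.

Several ideas are borrowed. Lemma 3.1 is a functional version of economic cap covering (Bárány and Larman, Ref. 9), combined with the polarity between caps used by Arya, da Fonseca, and Mount (Ref. 10). Lemma 3.2 is related to the stabbing of convex bodies by flats (Ref. 11). The construction of Section 5 is in the spirit of Whitney's example of a function with many critical values (Ref. 12).

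## 2. Preliminaries

We assume throughout that $f$ is $M$-convex and $M$-continuous, that $g$ is $N$-convex and $N$-continuous, and that $g(\bar x)\in-\operatorname{int}N$ for some $\bar x\in X$. Here, $M$-continuity at $x_0$ means that, for each neighborhood $O$ of $f(x_0)$, one has $f(x)\in O+M$ for $x$ near $x_0$. Pointedness of $N$ is not a real restriction, since every $s\in Y_1^+$ vanishes on $N\cap(-N)$ and one may pass to the quotient.

We use Lemmas 2.4 and 2.5 of Ref. 1 in the following form. If $A$ is the image of a compact set under an $M$-continuous function, then $A$ lies in the sum of a bounded set and $M$, and $A+M$ is closed and equal to $\min A+M$. The same holds for $N$.

Let $F$ be the feasible set, which is compact, and put $U=f(F)+M$. This set is closed and convex, and every line parallel to $e$ meets $\partial U$ exactly once. A point $x_0\in F$ is a weak solution if $f(x_0)\notin f(F)+\operatorname{int}M$; then $f(x_0)\in\partial U$. We call $x_0$ proper if it minimizes $\langle\mu,f\rangle$ on $F$ for some $\mu\in\operatorname{int}M^*$. This is the property of proper solutions used in Ref. 1.

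The Euclidean unit ball of any space is denoted by $B$, and volume by $|\cdot|$. A radius $R$ is fixed. The letters $c,C$ denote positive constants, which may change from line to line and may depend on the data and on $R$, but not on the parameters $\epsilon,\rho$ below. For numbers or symmetric convex sets, $\approx$ means equality up to such constant factors.

**Definition 2.1.** A map $s\in Y_1^+$ is an $\epsilon$-multiplier at $y\in\mathbb R^k$ if
$$L(x,s)\notin y-\epsilon e-\operatorname{int}M,\qquad\text{for all }x\in X.$$
A pair $(x_0,s_0)\in F\times Y_1^+$ is an $\epsilon$-saddle point if:

(i) $L(x,s_0)\notin L(x_0,s_0)-\epsilon e-\operatorname{int}M$, for all $x\in X$;

(ii) $L(x_0,s)\notin L(x_0,s_0)+\epsilon e+\operatorname{int}M$, for all $s\in Y_1^+$.

For $x_0\in F$ and all $s\in Y_1^+$, we have $L(x_0,s)\in f(x_0)-M$. Hence, an $\epsilon$-multiplier at $f(x_0)$ forms an $\epsilon$-saddle point with $x_0$. In the definition of $\chi(\epsilon)$, we consider the weak solutions with $\|f(x_0)\|\le R$.

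Put
$$K=N^*,\qquad \Delta=\{\mu\in M^*:\langle\mu,e\rangle=1\},\qquad H=e^\perp,$$
and let $\pi$ be the orthogonal projection on $H$. The set $\Delta$ is compact, convex, and $d$-dimensional. A linear map $s$ is in $Y_1^+$ if and only if its transpose satisfies $s^*\Delta\subset K$. Define the concave functions
$$\phi(\mu)=\inf_{x\in F}\langle\mu,f(x)\rangle,\qquad h(\mu,\lambda)=\inf_{x\in X}\{\langle\mu,f(x)\rangle+\langle\lambda,g(x)\rangle\}$$
on $\Delta$ and $\Delta\times K$. The function $\phi$ is bounded and upper semicontinuous.

**Lemma 2.1.** The following statements hold:

(a) for each $\mu\in\Delta$, there is $\lambda(\mu)\in K$ with $h(\mu,\lambda(\mu))=\phi(\mu)$ and $\|\lambda(\mu)\|\le C_1$, where $C_1$ is independent of $\mu$;

(b) $h(\mu,\lambda+\xi)\ge h(\mu,\lambda)-C\|\xi\|$, for $\lambda,\xi\in K$;

(c) if $s\in Y_1^+$ and $h(\mu,s^*\mu)\ge\langle\mu,y\rangle-\epsilon$ for some $\mu\in\Delta$, then $s$ is an $\epsilon$-multiplier at $y$.

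**Proof.** The scalar multiplier theorem under Slater's qualification (Ref. 13, Section 8.3) gives $\lambda(\mu)$. It is bounded because
$$\langle\lambda(\mu),-g(\bar x)\rangle\le\langle\mu,f(\bar x)\rangle-\phi(\mu)\le C.$$
Statement (b) holds because $g(X)$ lies in the sum of a bounded set and $N$. Statement (c) holds because $\mu$ is positive on $\operatorname{int}M$. □

We order $\mathbb R^m$ by $K$ and consider the order intervals
$$I(\lambda)=\{\xi:-\lambda\le\xi\le\lambda\},\qquad\lambda\in K.$$
They are symmetric and convex, they increase with $\lambda$, and $I(t\lambda)=tI(\lambda)\subset Ct\|\lambda\|B$ for $t\ge 0$. Fix $\bar\lambda$ with $B\subset I(\bar\lambda)$.

**Definition 2.2.** For $0<\epsilon\le1/4$ and $\sqrt\epsilon\le\rho\le1$, put $\delta=\epsilon/\rho\le 1/2$ and
$$W(\lambda)=\delta I(\lambda+\epsilon\bar\lambda)+\epsilon B.$$
The set $\lambda+W(\lambda)$ is called the cell at $\lambda\in K$. Define
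$$V(\rho,\epsilon)=\int_{K\cap B}\frac{d\lambda}{|W(\lambda)|},\qquad \Psi(\epsilon)=\inf_{\sqrt\epsilon\le\rho\le1}\{\rho^{-d}+V(\rho,\epsilon)\}.$$

For fixed $\rho$ and $t\ge1$, replacing $\epsilon$ by $\epsilon/t$ gives a set containing $t^{-2}W(\lambda)$. Therefore,
$$\Psi(\epsilon/t)\le t^{2m}\Psi(\epsilon).\tag{2}$$

**Lemma 2.2.** If the cells at $\lambda$ and $\lambda'$ meet, then
$$\lambda+\epsilon\bar\lambda\le7(\lambda'+\epsilon\bar\lambda),\qquad W(\lambda)\subset7W(\lambda'),\qquad\lambda-\lambda'\in8W(\lambda').$$

**Proof.** Since $\lambda-\lambda'\in W(\lambda)+W(\lambda')$, we have
$$\lambda-\lambda'\le\tfrac12(\lambda+\epsilon\bar\lambda)+\tfrac12(\lambda'+\epsilon\bar\lambda)+2\epsilon\bar\lambda.$$
This gives the first relation, and the others follow. □

## 3. Saddle Points

**Lemma 3.1.** There are finitely many $d$-simplices $\Sigma_j\subset\Delta$, with
$$\sum_j|\Sigma_j|^{-1}\le C\epsilon^{-d},\tag{3}$$
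such that every $y\in\partial U\cap RB$ satisfies, for some $j$,
$$\phi(\mu)\ge\langle\mu,y\rangle-3\epsilon,\qquad\text{for all }\mu\in\Sigma_j.\tag{4}$$

**Proof.** For $y\in H$, let $\hat y$ be the point of $\partial U$ on $y+\mathbb Re$, and put
$$G_y(\mu)=\langle\mu,\hat y\rangle-\phi(\mu)+\epsilon.$$
This function is convex and lower semicontinuous on $\Delta$. It attains its minimum $\epsilon$ at a normal $\mu_0$ of a supporting hyperplane at $\hat y$. Define
$$E(y)=\{\mu\in\Delta:G_y(\mu)\le2\epsilon\},\qquad\|v\|_y=\epsilon^{-1}\max_{\mu,\mu'\in E(y)}\langle\mu-\mu',v\rangle,\quad v\in H.$$
By convexity, $\mu_0+\epsilon(\mu-\mu_0)/G_y(\mu)\in E(y)$. Hence,
$$|\langle\mu-\mu_0,v\rangle|\le G_y(\mu)\|v\|_y,\qquad\mu\in\Delta.\tag{5}$$

Let $\|v\|_y\le1/4$. The function $G_y+\langle\cdot-\mu_0,v\rangle$ lies between $\frac34G_y$ and $\frac54G_y$, and its minimum is in $[\frac34\epsilon,\epsilon]$. It differs from $G_{y+v}$ by a constant, and $\min G_{y+v}=\epsilon$. Thus,
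$$\tfrac34G_y\le G_{y+v}\le\tfrac32G_y.\tag{6}$$

For $y\in H\cap RB$, we have $G_y\le C$, so that $c\|v\|\le\|v\|_y\le C\|v\|/\epsilon$ by (5). The sets
$$O(y)=\{y+v:v\in H,\ \|v\|_y\le1/4\}$$
therefore lie in a fixed ball and contain balls of radius $c\epsilon$. Choose a maximal disjoint family $O(y_j)$ among them. Every $O(y)$ meets some $O(y_j)$, and then (6) gives $G_y\le2G_{y_j}$. So (4) holds for any simplices $\Sigma_j\subset E(y_j)$.

Take $\Sigma_j$ of maximal volume in $E(y_j)$, with a vertex $\mu_j$ and edges $w_1,\dots,w_d$ issuing from it. By maximality and Cramer's rule, each point of $E(y_j)$ has the form $\mu_j+\sum t_iw_i$, $|t_i|\le1$. Consequently, $O(y_j)-y_j$ contains the parallelepiped
$$\{v\in H:|\langle w_i,v\rangle|\le\epsilon/(8d),\ i=1,\dots,d\},$$
whose volume is $c\epsilon^d/|\Sigma_j|$. Disjointness now gives (3). □

**Lemma 3.2.** Let $d\ge m$. There is a random map $s\in Y_1^+$, of norm at most $C$, with the following property. For every $d$-simplex $\Sigma\subset\Delta$ with $|\Sigma|\ge\delta^d$ and every affine map $l:\Sigma\to K\cap C_1B$, the event
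$$s^*\mu-l(\mu)\in K\cap C\epsilon B,\qquad\text{for some }\mu\in\Sigma,\tag{7}$$
has probability at least $c/V(\rho,\epsilon)$.

**Proof.** Let $C_2\ge1$ be a large constant. Choose $\lambda\in K\cap C_2B$ with density proportional to $1/|W(\lambda)|$. Since $W(C_2\lambda)\supset W(\lambda)$, the normalizing integral is at most $C_2^mV$. Put $\theta=\lambda+\epsilon\bar\lambda$. Given $\theta$, choose a linear map $A:H\to\mathbb R^m$ uniformly among those with $A\pi\Delta\subset I(\theta)$. These maps form a set of volume at most $C|I(\theta)|^d$, because $\pi\Delta$ spans $H$. Define
$$s^*\mu=\langle\mu,e\rangle\theta+A\pi\mu.$$
Then $s^*\Delta\subset K$, so $s\in Y_1^+$.

Let $\bar\mu$ be the centroid of $\Sigma$, and put
$$\tilde l=l+8\epsilon\bar\lambda,\qquad\lambda_0=\tilde l(\bar\mu),\qquad\Sigma'=\bar\mu+(\Sigma-\bar\mu)/(8d).$$
Since $\bar\mu\pm(\Sigma-\bar\mu)/d\subset\Sigma$, we have $\tilde l(\Sigma')\subset\lambda_0+\frac18I(\lambda_0)$. Also, $\epsilon B\subset\frac18I(\lambda_0)$.

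By John's ellipsoid theorem, there are orthonormal coordinates in $\mathbb R^m$ and numbers $a_1\ge\dots\ge a_m>0$ with
$$\prod_i[-a_i,a_i]\subset I(\lambda_0)\subset m\prod_i[-a_i,a_i].$$
Consider only the maps $A$ whose $i$th row is $a_ib_i$, with $b_i\in H\cap c_1B$. Here, $c_1$ is a constant so small that $A\pi\Delta\subset\frac18I(\lambda_0)$. These maps form a set of volume at least $c|I(\lambda_0)|^d$. For each of them, put
$$\Theta_A=(\tilde l-A\pi)(\Sigma')+\epsilon B\subset\lambda_0+\tfrac38I(\lambda_0).$$

If $\theta\in\Theta_A$, then (7) holds. Moreover, $\lambda_0/2\le\theta\le2\lambda_0$, so $(\theta,A)$ is a possible outcome if $C_2$ is large enough. The joint density at this outcome is at least
$$c\big/\big(V\,|I(\lambda_0)|^d\,|\delta I(\lambda_0)+\epsilon B|\big).$$
Let $j$ be the number of indices with $\delta a_i\ge\epsilon$. It follows that the probability of (7) is at least
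$$\frac{c\,\mathbb E|\Theta_A|}{V\,\epsilon^{m-j}\delta^ja_1\cdots a_j},\tag{8}$$
where the $b_i$ are now independent and uniform in $H\cap c_1B$.

If $j=0$, we are done. Otherwise, order the edges $w_1,\dots,w_d$ at a vertex of $\Sigma'$ so that each is farthest, among the remaining ones, from the span of its predecessors. These distances are nonincreasing, and their product is $d!|\Sigma'|$. Since $j\le m\le d$, the first $j$ edges span a parallelepiped of $j$-volume at least $c\delta^j$. Projecting on the first $j$ coordinates and using Fubini's theorem, we obtain
$$|\Theta_A|\ge c\epsilon^{m-j}\big|\det(\gamma_{it}-a_i\langle b_i,w_t\rangle)_{i,t\le j}\big|,$$
where the numbers $\gamma_{it}$ do not depend on $A$.

The determinant is affine in each $b_i$, and $\mathbb E|x+Z|\ge\mathbb E|Z|$ for a symmetric random variable $Z$. Deleting the $\gamma_{it}$ row by row therefore does not increase the expectation. By rotation invariance, the resulting expectation is a constant multiple of $a_1\cdots a_j$ times the volume of the parallelepiped. Thus, (8) is at least $c/V$. □

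**Theorem 3.1.** For $0<\epsilon\le1/4$, there is a finite set $\Lambda\subset Y_1^+\cap CB$ which contains an $\epsilon$-multiplier at every point of $\partial U\cap RB$. In particular, every weak solution with $\|f(x_0)\|\le R$ forms an $\epsilon$-saddle point with a member of $\Lambda$. Either of the following can be achieved:

(i) $\Lambda\subset Y_e^+$ and $\#\Lambda\le C\epsilon^{-d/2}$;

(ii) $\#\Lambda\le C\Psi(\epsilon)\log(1/\epsilon)$, provided that $k>m$.

**Proof.** Part (i) follows from the argument of Ref. 7. For $y\in\partial U\cap RB$, choose $\mu_y\in\Delta$ with $\phi(\mu_y)=\langle\mu_y,y\rangle$. For two such points $y,y'$, we have $\langle\mu_y,y'-y\rangle\ge0$, whence
$$\langle\mu_{y'},y\rangle-\phi(\mu_{y'})\le\langle\mu_{y'}-\mu_y,\pi(y-y')\rangle\le\tfrac14\|\pi(y-\mu_y)-\pi(y'-\mu_{y'})\|^2.$$
The points $\pi(y-\mu_y)$ form a bounded subset of $H$. Select from them a $\sqrt\epsilon$-net of size at most $C\epsilon^{-d/2}$, take the corresponding maps $e\langle\lambda(\mu_{y'}),\cdot\rangle$, and apply Lemma 2.1.

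For (ii), fix $\rho$ and take the simplices of Lemma 3.1. By (3), there are at most $C\epsilon^{-d}$ of them, and at most $C\rho^{-d}$ have volume less than $\delta^d$. For each of the latter, put $e\langle\lambda(\mu),\cdot\rangle$ in $\Lambda$, where $\mu$ is one of its vertices. This map is a $3\epsilon$-multiplier at each $y$ satisfying (4) for that simplex.

On each remaining simplex $\Sigma_j$, let $l_j$ be the affine map equal to $\lambda(\mu)$ at the vertices. If $y$ satisfies (4), the concavity of $h$ gives
$$h(\mu,l_j(\mu))\ge\langle\mu,y\rangle-3\epsilon,\qquad\mu\in\Sigma_j.$$
Draw $\lceil CV\log(1/\epsilon)\rceil$ independent copies of the map in Lemma 3.2. For a large enough constant, a union bound shows that, with positive probability, each pair $(\Sigma_j,l_j)$ satisfies (7) for some copy. Add such a sample to $\Lambda$.

By Lemma 2.1, $\Lambda$ contains a $C\epsilon$-multiplier at every point of $\partial U\cap RB$. It remains to minimize over $\rho$, replace $\epsilon$ by $\epsilon/C$, and use (2). □

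**Remark 3.1.** Theorem 3.2 of Ref. 1 is a limiting case. There, $M$ may have empty interior, $e\in M\setminus\{0\}$, and $x_0$ minimizes $\langle\mu,f\rangle$ on $F$ for some $\mu\in\operatorname{int}M^*$. For small $c$, the interior of
$$M'=\{y:\langle\mu,y\rangle\ge c\|y\|\}$$
contains $M\setminus\{0\}$, and $x_0$ is a weak solution for $M'$. Apply (i) to $M'$ and let $\epsilon\to0$. A cluster point $s_0\in Y_e^+$ of the multipliers at $f(x_0)$ satisfies
$$L(x,s_0)\notin f(x_0)-\operatorname{int}M',\qquad x\in X.$$
Taking $x=x_0$ gives $s_0g(x_0)=0$. Hence, $(x_0,s_0)$ is an exact saddle point with respect to $M$.

## 4. Primal and Dual Functions

As in Ref. 1, the dual function is
$$D(s)=\min[L(x,s):x\in X],\qquad s\in Y_1^+.$$
Since $L(\cdot,s)$ is $M$-continuous, $D(s)+M=L(X,s)+M$.

**Theorem 4.1.** There is a set $\Lambda\subset Y_1^+$, which may be taken to satisfy (i) or, if $k>m$, (ii) of Theorem 3.1, such that
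$$U\cap RB\ \subset\ RB\cap\bigcap_{s\in\Lambda}(D(s)+M)\ \subset\ U-\epsilon e.\tag{9}$$
Conversely, any finite $\Lambda$ satisfying (9) contains an $\epsilon$-multiplier at each $y\in\partial U$ with $\|y-\epsilon e\|<R$.

**Proof.** The first inclusion holds because $L(x,s)\in f(x)-M$ on $F$. For $y\in RB$, let $\hat y=y+te\in\partial U$. These points lie in a fixed ball, to which we apply Theorem 3.1. If $y\in D(s)+M$ and $s$ is an $\epsilon$-multiplier at $\hat y$, then $t\le\epsilon$. Hence, $y+\epsilon e\in U$.

For the converse, suppose that no member of $\Lambda$ is an $\epsilon$-multiplier at $y$. Since $\Lambda$ is finite, $y-\epsilon'e$ belongs to the middle set of (9) for some $\epsilon'>\epsilon$. Then $y-(\epsilon'-\epsilon)e\in U$, which is impossible for $y\in\partial U$. □

Thus, the lower bounds below apply to the duality theorem as well.

## 5. Lower Bounds

In this section, the cones and $e$ are given and the problem is to be constructed. We take $R>\max\|f\|$.

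**Definition 5.1.** A finite set $P\subset K\cap C_0B$ is admissible for $(\rho,\epsilon)$, with constant $C_0$, if:

(A1) $C_0^{-1}\rho^{-d}\le\#P\le C_0\rho^{-d}$;

(A2) every cell meets at most $C_0$ of the cells at points of $P$;

(A3) for each power of two $t\in[\rho^2,1]$, there is a partition of $P$ into at most $C_0t^{-d/2}$ parts such that $p'-p\in C_0(t/\epsilon)W(p)$ whenever $p,p'$ are in the same part, and these partitions are successive refinements as $t$ decreases.

**Lemma 5.1.** Let $P$ be admissible for $(\rho,\epsilon)$, where $\epsilon=2^{-J}$ and $J$ is a large integer. Put $\omega=2^{C\sqrt J}$, where $C$ is sufficiently large in terms of $C_0$, $K$, $\bar\lambda$, and $d$. There are a subset $P'\subset P$, with $\#P'\ge\rho^{-d}/\omega$, and points $z_p\in B\subset\mathbb R^d$, $p\in P'$, such that:

(a) for distinct $p,p'\in P'$,
$$\|z_p-z_{p'}\|\ge\rho/\omega,\qquad p'-p\in(\omega/\epsilon)\|z_p-z_{p'}\|^2W(p);$$

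(b) if $l:\mathbb R^d\to\mathbb R^m$ is affine and $\|l\|\le2^J$ on $B$, then at most $\omega$ points $p\in P'$ satisfy
$$l(z_p)\in K,\qquad p-l(z_p)\in W(p)+\tfrac12W(l(z_p)).\tag{10}$$

**Proof.** Put $b=\lceil\sqrt J\rceil$. Let $t_0,\dots,t_{q-1}$ be those numbers $t_i=2^{-bi}$ which are at least $\rho^2$, and put $t_q=\rho^2$. Then $q\le b+1$ and $t_{i-1}\le2^bt_i$. Form a tree whose root is $P$, whose level $i$ is the partition for $t_i$ when $0<i<q$, and whose level $q$ consists of singletons. The inclusion in (A3) also holds at the root, with constant $2C_0$.

For a node $Q$ at level $i$, define recursively
$$w_Q=t_i^{d/2}+\sum_{Q'\text{ child of }Q}w_{Q'},\qquad R_Q=10^{-i}w_Q^{1/d}.$$
By (A1) and (A3), $R_P\le C(q+1)$. Furthermore,
$$R_Q\ge10^{-q}\sqrt{t_i},\qquad\sum_{Q'\text{ child of }Q}R_{Q'}^d\le10^{-d}R_Q^d.\tag{11}$$
For every child $Q'$ of every node $Q$, choose $\zeta_{Q'}$ uniformly in $R_QB\subset\mathbb R^d$, independently. Let $z_Q$ be the sum of these vectors along the path from the root to $Q$, and let $z_p$ be its value at the leaf $\{p\}$. Then $\|z_p-z_Q\|\le2R_Q$ for $p\in Q$.

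Call $Q$ blocked if it has a sibling $Q'$ with $R_{Q'}\ge R_Q$ and $\|\zeta_Q-\zeta_{Q'}\|\le5R_{Q'}$. By (11), this has probability at most $1/2$. Let $P'$ consist of the points lying in no blocked node. Different levels are independent, so $\mathbb E\#P'\ge2^{-q}\#P$. Hence,
$$\operatorname{Prob}\{\#P'\ge2^{-q-1}\#P\}\ge2^{-q-1}.\tag{12}$$
Suppose that the paths to $p,p'\in P'$ first separate at level $i$, in nodes $Q,Q'$. Then
$$\|z_p-z_{p'}\|\ge\max\{R_Q,R_{Q'}\}\ge10^{-q}\sqrt{t_i},\qquad p'-p\in C(2^bt_i/\epsilon)W(p).$$
This gives (a).

Next, fix an affine map $l$. Let $A_p$ be the set of $z$ such that $l(z)\in K$ and the cells at $l(z)$ and $p$ meet. By (A2), no point belongs to more than $C_0$ of the sets $A_p$. Let $Z$ be the number of $p\in P$ with $z_p\in A_p$.

Fix $p_1,\dots,p_j\in P$, and condition on all vectors along their paths. Every other point $p$ leaves the union of these paths at one of at most $jq$ nodes $Q$. The conditional density of $z_p$ is at most $1/|R_QB|$, and it is supported in $z_Q+2R_QB$. All points leaving at a given $Q$ therefore contribute at most $2^dC_0$ to the conditional expectation of $Z$. Expanding $Z^j$ as a sum over $j$-tuples, we get
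$$\mathbb EZ^{j+1}\le(j+2^dC_0jq)\,\mathbb EZ^j.$$
In the same way, $\mathbb EZ\le2^dC_0$. Thus, $\mathbb EZ^j\le(Cjq)^j$, and
$$\operatorname{Prob}\{Z>2Cjq\}\le2^{-j}.\tag{13}$$

Take a $c\epsilon$-net, in the uniform norm on $2R_PB$, of the affine maps bounded there by $2^J$, and add $c\epsilon\bar\lambda$ to each member. For small $c$, we obtain at most $2^{CJ}$ maps, and each such $l$ has a representative $l'$ with
$$l'(z)-l(z)\in K\cap(\epsilon/2)B,\qquad z\in2R_PB.$$
If $l$ satisfies (10) at $p$, then $W(l(z_p))\subset W(l'(z_p))$, and the cells at $p$ and $l'(z_p)$ meet. Apply (13) to all the representatives, with $j$ a large multiple of $J$. In view of (12), there is an outcome for which $P'$ is large enough and all these counts are at most $CJ^2$. Dividing the points $z_p$ by $2R_P$ completes the proof. □

**Proposition 5.1.** Suppose that, for every large $J$, there is a set admissible for $(\rho_J,2^{-J})$, with constant independent of $J$. Then there is one Problem P, with $f$ continuous and $g$ linear, such that for all large $J$
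$$\chi(\epsilon')\ge\rho_J^{-d}\,2^{-C\sqrt J},\qquad\text{whenever }\epsilon'\le2^{-J-C\sqrt J}.$$
The bound remains valid if only proper solutions are considered.

**Proof.** Choose linear coordinates in $\mathbb R^k=\mathbb R^d\times\mathbb R$ such that $e=(0,1)$ and $(z,1)\in\operatorname{int}M^*$ for $\|z\|\le2$. Fix a unit vector $z^0\in\mathbb R^d$. For each large $J$, apply Lemma 5.1 to obtain $P'_J$ and $\omega_J$, and put
$$\kappa_J=c_2/(J^4\omega_J),\qquad\hat z_p=z^0/J+z_p/(8J^2),\qquad\hat p=\kappa_Jp,\qquad p\in P'_J,$$
where $c_2$ is a small constant. We call these pairs $(\hat z_p,\hat p)$ block $J$. Taking the supremum over the pairs of all blocks, define
$$w(u,y)=\sup\{\langle\hat z_p,y\rangle-\tfrac12\|\hat z_p\|^2-\langle\hat p,u\rangle\}.$$
This is a finite convex function. Put
$$X=\{(u,y)\in\mathbb R^m\times\mathbb R^d:\|u\|\le1,\ \|y\|\le2\},\qquad f(u,y)=(y,w(u,y)),\qquad g(u,y)=u.$$
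All assumptions of Section 2 hold.

Fix $J$ and $p\in P'_J$. Omit the index $J$ from $\rho,\omega,\kappa$, and put
$$\epsilon=2^{-J},\qquad\eta=\rho/(32J^2\omega),\qquad\psi(u)=\max_{\xi\in W(p)}\langle\xi,u\rangle.$$
Let $\psi(u)\le\epsilon$, which implies $\|u\|\le1$. Every other pair $(\hat z',\hat p')$ satisfies
$$\|\hat z'-\hat z_p\|\ge4\eta,\qquad|\langle\hat p'-\hat p,u\rangle|\le\tfrac14\|\hat z'-\hat z_p\|^2.\tag{14}$$
Within block $J$, this follows from Lemma 5.1(a), if $c_2$ is small. For two different blocks, let $J'$ be the smaller index. Then
$$\|\hat z'-\hat z_p\|\ge1/(4J'^2),\qquad\|\hat p'-\hat p\|\le2C_0c_2/J'^4,$$
and (14) follows again.

For $\|v\|\le\eta$, the term of $(\hat z',\hat p')$ in $w(u,\hat z_p+v)$ minus the term of $(\hat z_p,\hat p)$ equals
$$-\tfrac12\|\hat z'-\hat z_p\|^2+\langle\hat z'-\hat z_p,v\rangle-\langle\hat p'-\hat p,u\rangle,$$
which is nonpositive by (14). Hence,
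$$w(u,\hat z_p+v)=\tfrac12\|\hat z_p\|^2+\langle\hat z_p,v\rangle-\langle\hat p,u\rangle.\tag{15}$$
For all feasible $(u,y)$, we have $w(u,y)-\langle\hat z_p,y\rangle\ge-\frac12\|\hat z_p\|^2$, with equality at $x_p=(0,\hat z_p)$. So $x_p$ is a proper solution.

Suppose that $(x_p,s)$ is an $\epsilon'$-saddle point, with $\epsilon'\le\kappa\epsilon$. Write $su=(Au,\langle a,u\rangle)$, and put
$$l(z)=\kappa^{-1}\big[a-A^*(z^0/J+z/(8J^2))\big].$$
This map depends only on $s$ and $J$. Since $\kappa l(z_p)=s^*(-\hat z_p,1)$, the condition $s\in Y_1^+$ gives
$$l(z_p)\in K,\qquad A^*B\subset\kappa I(l(z_p)).\tag{16}$$

If $\psi(u)\le\epsilon$ and $\|Au\|\le\eta$, then (15) yields
$$L((u,\hat z_p-Au),s)-L(x_p,s)=\kappa\langle l(z_p)-p,u\rangle e.$$
By Definition 2.1(i), $\langle p-l(z_p),u\rangle\le\epsilon$ for these $u$. By homogeneity,
$$\langle p-l(z_p),u\rangle\le\psi(u)+(\epsilon/\eta)\|Au\|,\qquad\text{for all }u\in\mathbb R^m.$$
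The right-hand side is the support function of $W(p)+(\epsilon/\eta)A^*B$. Since $\kappa\epsilon/\eta\le\delta/2$, relation (16) now gives (10). By Lemma 2.2, $\|l(z_p)\|\le C$, and then (16) gives $\|l\|\le C$ on $B$.

By Lemma 5.1(b), a single map $s$ forms an $\epsilon'$-saddle point with at most $\omega$ of the solutions $x_p$, $p\in P'_J$. At least $\rho^{-d}/\omega^2$ maps are therefore needed. □

**Theorem 5.1.** Let $k>2m$. For any cones $M,N$ as in Section 1, there is a Problem P such that, for all small $\epsilon$,
$$\chi(\epsilon)\ge\Psi(\epsilon)\exp\big(-C\sqrt{\log(1/\epsilon)}\big).$$

**Proof.** Let $\epsilon=2^{-J}$ be small. The function $V$ is continuous in $\rho$, and
$$V(\sqrt\epsilon,\epsilon)\le\epsilon^{-m}\le\epsilon^{-d/2},\qquad V(1,\epsilon)\ge c\epsilon^{-m}\ge1.$$
So there is $\rho$ with $V(\rho,\epsilon)=\rho^{-d}$. For this value, $\rho^{-d}\ge\Psi(\epsilon)/2$.

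Let $P\subset K\cap B$ be a maximal set of points with disjoint cells. The cell at any $\lambda\in K\cap B$ meets the cell at some $p\in P$. By Lemma 2.2, $\lambda\in p+8W(p)$ and $|W(\lambda)|\ge7^{-m}|W(p)|$. Integration gives $V\le56^m\#P$. After discarding points, we obtain (A1).

The cells at points of $P$ which meet the cell at a given $\lambda\in K$ are disjoint. They lie in $\lambda+15W(\lambda)$, and each has volume at least $7^{-m}|W(\lambda)|$. This gives (A2). For (A3), use the dyadic cubes of side $t$, of which at most $Ct^{-m}\le Ct^{-d/2}$ meet $B$.

Now apply Proposition 5.1. Given a small accuracy $\epsilon'$, take the largest $J$ allowed there, and use (2) to compare $\Psi(2^{-J})$ with $\Psi(\epsilon')$. □

## 6. Special Constraint Cones

For given $M,e,N$, define
$$\alpha_N=\sup\ \limsup_{\epsilon\to0}\frac{\log\chi(\epsilon)}{\log(1/\epsilon)},$$
where the supremum is over all problems satisfying Section 2 and all $R$ for which $\chi\ge1$. This number is unchanged by a linear change of coordinates in $\mathbb R^m$. Put
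$$r_m=\min\{m,\ 1+m/2,\ 3\}.$$

**Lemma 6.1.** The estimate
$$V(\rho,\epsilon)\le C\epsilon^{-m}\rho^r\log^C(3/\rho)\tag{17}$$
holds with $r=m$ if $N$ is polyhedral, and with $r=r_m$ for every $N$.

**Proof.** A polyhedral $K$ is a finite union of simplicial cones. In the coordinates $\sigma_i\geq0$ of one of them, $I(\lambda)\supset\prod[-\sigma_i,\sigma_i]$. Thus, $|W(\lambda)|\ge c\epsilon^m\prod(1+\sigma_i/\rho)$, and integration gives (17). This also covers $m\le2$.

Let $m\ge3$. A linear change of coordinates alters $V$ by at most a constant factor, so we may assume that
$$K=\{a(1,x):a\ge0,\ x\in\Omega\},$$
where $\Omega\subset\mathbb R^{m-1}$ is a convex body containing $B$. Let $S$ be the surface measure of $\partial\Omega$. For $\xi\in\partial\Omega$, let $b(\xi)\le1$ be the largest radius, not exceeding $1$, of a ball in $\Omega$ which contains $\xi$. Schütt and Werner (Ref. 14, Lemma 4) proved that
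$$S\{b\ge t\}\ge(1-t)^{m-2}S(\partial\Omega),\qquad0\le t\le1.$$
In particular,
$$S\{b<t\}\le Ct.\tag{18}$$

Write $\lambda=a(1,x)$ and $x=(1-\sigma)\xi$, with $a,\sigma\in[0,1]$. Then $d\lambda\le Ca^{m-1}\,da\,d\sigma\,dS$. Take the convex combination of the ball at $\xi$ and $B$, with weights $1-\sigma$ and $\sigma$. It is a ball in $\Omega$ of radius $(1-\sigma)b+\sigma\ge b$, and $x$ lies at distance $\sigma$ from its boundary. Hence, the set $\{v:x\pm v\in\Omega\}$ contains $\sigma B$ and an $(m-2)$-dimensional ball of radius $\sqrt{\sigma b}$.

The interval $I(\lambda)$ contains $\pm\lambda$ and all the vectors $(0,av)$ with $v$ in this set. Therefore,
$$|W(\lambda)|\ge c(\epsilon/\rho)^m(a+\rho)(a\sigma+\rho)(a\sqrt{\sigma b}+\rho)^{m-2}.$$
Using $a\le1$ and integrating in $a$, we obtain
$$V\le C(\rho/\epsilon)^m\log(3/\rho)\int_{\partial\Omega}\int_0^1\frac{d\sigma\,dS}{(\sigma+\rho)(\sqrt{\sigma b}+\rho)^{m-2}}.$$
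If $m=3$, the double integral is at most $C\rho^{-1/2}\int b^{-1/2}dS\le C\rho^{-1/2}$, by (18). If $m\ge4$, the denominator is at least
$$\tfrac13\rho^{m-3}(\sigma+\rho^2)(b+\rho^2),$$
and (18) bounds the double integral by $C\rho^{3-m}\log^2(3/\rho)$. □

**Lemma 6.2.** Let $N$ be the cone of real positive semidefinite matrices of order $\nu$, so that $m=\nu(\nu+1)/2$, and let
$$r=m-\tfrac12\lfloor(\nu^2-\nu+1)/3\rfloor.\tag{19}$$
Then (17) holds, and $V(\rho,\epsilon)\ge c\epsilon^{-m}\rho^r$.

**Proof.** Here $K=N$, and we take the identity matrix for $\bar\lambda$. We have $I(\lambda)=\lambda^{1/2}I(\bar\lambda)\lambda^{1/2}$. If $\sigma_1\ge\dots\ge\sigma_\nu$ are the eigenvalues of $\lambda$, it follows that
$$|W(\lambda)|\approx\epsilon^m\prod_{i\le j}\Big(1+\rho^{-1}\sqrt{(\sigma_i+\epsilon)(\sigma_j+\epsilon)}\Big).$$
The volume element in eigenvalue coordinates is a constant multiple of $\prod_{i<j}(\sigma_i-\sigma_j)\,d\sigma$.

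Split the range of each $\sigma_i$ into $[0,\rho^2]$ and dyadic intervals. A piece with upper endpoints $\rho^{t_i}$, $0\le t_1\le\dots\le t_\nu\le2$, contributes at most $C\epsilon^{-m}\rho^{r(t)}$ to $V$, where
$$r(t)=\sum_{i\le j}\big[t_i+\max\{0,\ 1-(t_i+t_j)/2\}\big].$$
There are at most $C\log^\nu(3/\rho)$ pieces. Conversely, since $\epsilon\le\rho^2$, the box $4^{-i}\rho^{t_i}\le\sigma_i\le2\cdot4^{-i}\rho^{t_i}$ contributes at least $c\epsilon^{-m}\rho^{r(t)}$. It remains to show that $\min r(t)$ is given by (19).

The minimum is attained at a vertex of the subdivision by the hyperplanes $t_i+t_j=2$. At a vertex, all $t_i$ belong to $\{0,1,2\}$. Otherwise, the coordinates equal to some other value $\tau$ and those equal to $2-\tau$ could be moved in opposite directions. Let $\nu_0,\nu_1,\nu_2$ be the multiplicities of the three values, and put $x=\nu_0-2\nu_2-1$ and $y=\nu_1-1$. Then
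$$2(m-r(t))=\nu_0\nu_1+2\nu_0\nu_2-\nu_2(\nu_2+1)=\tfrac13\big[\nu^2-\nu+1-(x^2-xy+y^2)\big].$$
This integer is at most $\lfloor(\nu^2-\nu+1)/3\rfloor$. Equality holds for $\nu_2=\lfloor\nu/3\rfloor$ and $(x,y)=(-1,-1)$, $(0,-1)$, $(0,0)$, according as $\nu\equiv0,1,2\pmod3$. □

**Lemma 6.3.** Let either $N$ be arbitrary and $r=m$, or $N$ be the second-order cone, $m\ge3$, and $r=r_m$. Put $\rho=\epsilon^{\alpha(r)/d}$. For all small $\epsilon$, there is a set admissible for $(\rho,\epsilon)$, with constant independent of $\epsilon$.

**Proof.** By (1), $\rho\ge\sqrt\epsilon$ and $\epsilon^{-m}\rho^r\ge\rho^{-d}$. In each case, we construct a bounded grid in $K$ satisfying (A2), together with nested partitions into boxes satisfying the inclusion in (A3). Each box for $t$ will have $\approx\Gamma(t)$ points, where
$$\log\Gamma\text{ is concave in }\log t,\qquad\Gamma(\rho^2)\ge1,\qquad\Gamma(1)=\epsilon^{-m}\rho^r.\tag{20}$$

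This is sufficient. Indeed, (20) implies $\Gamma(t)\ge\rho^{-d}t^{d/2}$. Enumerate the grid so that the points of each box are consecutive, and keep the first $\lceil c\rho^{-d}\rceil$ points. They meet at most $C\rho^{-d}/\Gamma(t)+1\le Ct^{-d/2}$ boxes for $t$.

To verify (A2), it is enough, by Lemma 2.2, to bound the number of grid points in $p+64W(p)$ for each grid point $p$. All mesh sizes and side lengths below are rounded down to powers of two, so that the partitions are nested.

*Case (a). Arbitrary cone.* On a fixed unit cube in $\operatorname{int}K$, we have $W(p)\approx\delta B$. Take a grid of mesh $\delta$ and boxes of side $\min\{1,t\delta/\epsilon\}$. All the requirements hold, with $\Gamma(t)=\min\{1/\delta,t/\epsilon\}^m$.

*Case (b). Second-order cone.* In suitable coordinates,
$$K=\{(\xi_1,\xi_2,\xi')\in\mathbb R_+^2\times\mathbb R^{m-2}:\xi_1\xi_2\ge\|\xi'\|^2\}.$$
Put $\sigma=\rho$ if $m=3$, and $\sigma=\rho^2$ if $m\ge4$. With $\tau=\delta\sqrt\sigma$, we have
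$$\epsilon\le\sigma,\qquad\delta\sigma\le\epsilon\le\tau,\qquad\tau^2\le\epsilon.$$
Consider the points
$$p(a,y,x)=a(1,\|x\|^2+y,x),\qquad a\in[1,2),\quad y\in[\sigma,2\sigma),\quad x\in[0,1)^{m-2}.$$
The linear maps
$$T_x(\xi_1,\xi_2,\xi')=(\xi_1,\ \xi_2-2\langle x,\xi'\rangle+\|x\|^2\xi_1,\ \xi'-\xi_1x)$$
are automorphisms of $K$, uniformly bounded together with their inverses, and $T_xp(a,y,x)=a(1,y,0)$. The map $\operatorname{diag}(1,y,\sqrt y,\dots,\sqrt y)$ is also an automorphism of $K$. Since $\sigma\ge\epsilon$, we have $I(p+\epsilon\bar\lambda)\approx I(p)$. Consequently,
$$T_xW(p(a,y,x))\approx[-\delta,\delta]\times[-\epsilon,\epsilon]\times[-\tau,\tau]^{m-2}.\tag{21}$$
For $p=p(a,y,x)$ and $p'=p(a',y',x')$,
$$T_x(p'-p)=\big(a'-a,\ \ a'\|x'-x\|^2+a'(y'-y)+(a'-a)y,\ \ a'(x'-x)\big).\tag{22}$$

Take meshes $\delta,\epsilon,\tau$ in $a,y,x$, respectively. If $p'-p\in64W(p)$, then (21) and (22) give, in turn,
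$$|a'-a|\le C\delta,\qquad\|x'-x\|\le C\tau,\qquad|y'-y|\le C\epsilon.$$
This proves (A2). For (A3), take boxes whose sides in $a,y,x$ are
$$\min\{1,t\delta/\epsilon\},\qquad\min\{\sigma,t\},\qquad\min\{\sqrt t,t\tau/\epsilon\}.$$
By (21) and (22), two points of one box satisfy $p'-p\in C(t/\epsilon)W(p)$. Finally,
$$\Gamma(t)=\min\{1/\delta,t/\epsilon\}\,\min\{\sigma/\epsilon,t/\epsilon\}\,\min\{\sqrt t/\tau,t/\epsilon\}^{m-2}.$$
Each factor is at least $1$ for $t\ge\rho^2$, and its logarithm is concave in $\log t$. Also,
$$\Gamma(1)=\epsilon^{-m}\rho^{m-1}\sigma^{2-m/2}=\epsilon^{-m}\rho^{r_m}.$$
Thus, (20) holds. □

**Theorem 6.1.** Let $k\ge2$, and let $M,N$ be as in Section 1. Then:

(i) $\alpha(m)\le\alpha_N\le\alpha(r_m)$;

(ii) if $N$ is polyhedral, $\alpha_N=\alpha(m)$;

(iii) if $N$ is the second-order cone, $\alpha_N=\alpha(r_m)$;

(iv) if $N$ is the positive semidefinite cone of order $\nu$ and $k>2m$, then $\alpha_N=\alpha(r)$, with $r$ given by (19).

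In (ii)–(iv), one fixed problem satisfies $\chi(\epsilon)=\epsilon^{-\alpha_N+o(1)}$.

**Proof.** Suppose that (17) holds with some $r\le m$. If $d+r\le2m$, then $\alpha(r)=d/2$, and Theorem 3.1(i) gives $\alpha_N\le\alpha(r)$. Otherwise $d>m$, and the choice $\rho=\epsilon^{m/(d+r)}$ yields
$$\Psi(\epsilon)\le C\epsilon^{-\alpha(r)}\log^C(1/\epsilon).$$
Theorem 3.1(ii) gives the same conclusion. All the upper bounds now follow from Lemmas 6.1 and 6.2.

The lower bounds in (i)–(iii) follow from Lemma 6.3 and Proposition 5.1; note that $r_m=m$ for $m\le2$. For (iv), Lemma 6.2 gives
$$\Psi(\epsilon)\ge c\inf_{\rho>0}\{\rho^{-d}+\epsilon^{-m}\rho^r\}\ge c\epsilon^{-dm/(d+r)},$$
and Theorem 5.1 applies. □

**Remark 6.1.** For $k\le m+1$, Theorem 6.1(i) gives $\alpha_N=d/2$ for every cone. For $k>2m$, Theorems 3.1 and 5.1 determine the worst-case size for every cone, up to a factor $\epsilon^{o(1)}$. In the range $m+1<k\le2m$, we have settled the polyhedral and second-order cones, and hence the extreme values of $\alpha_N$, but we have not determined $\alpha_N$ for a general cone.
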